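# A Smoothed Threshold for Exact Credal Network Updating by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Updating a credal network is NP$^{\rm PP}$-hard. It is often approximated by A-LP, a local search that optimizes one table at a time by linear programming. We study when a random perturbation makes this heuristic exact. Take any network and any query with possible evidence. Suppose the imprecise local sets have $d$ free parameters in total and imprecision at most $\varepsilon$, and mix each of them, with weight $\sigma$, with an independent uniformly random mass function. The expected number of fixed points of A-LP is then at most $(1+\varepsilon/\sigma)^d$, whatever the graph and the constraints. This bound is tight within a factor of two, and it makes every run exact with high probability when $d\varepsilon/\sigma$ is small. For 2-monotone local sets with boundedly many states and $d\varepsilon/\sigma=o(1/\log d)$, with high probability A-LP with a random variable order also needs only polynomially many iterations in expectation. Conversely, if $d\varepsilon/\sigma$ may grow faster than $\log d$, then under randomized Gap-ETH some constant accuracy is out of reach for every polynomial-time algorithm, even on polytrees whose imprecise variables are binary. The exactness guarantee extends to decisions based on maximality.

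*Keywords:* Credal Networks, Linear Programming, Local Search, Smoothed Analysis, Decision Making, Maximality

## 1. Introduction

A credal network (Cozman, 2000) is a Bayesian network whose conditional mass functions are only known to lie in given polytopes. Updating asks for the smallest and largest posterior probability of an event. The task is NP$^{\rm PP}$-hard in general (de Campos and Cozman, 2005) and NP-hard on trees (Mauá et al., 2014). Polynomial-time guarantees rest on structural restrictions. Examples are the exact algorithm for binary polytrees (Fagiuoli and Zaffalon, 1998) and the approximation scheme for bounded treewidth and boundedly many states (Mauá et al., 2012). Mauá and Cozman (2020) survey the area.

The A-LP algorithm of Antonucci et al. (2015) needs no such restriction. It fixes all tables but one, optimizes the remaining table by linear programming, and repeats. Besides the linear program, an iteration needs only Bayesian network inferences on the same graph. The method is accurate on benchmarks (see also Cabañas and Antonucci, 2021), and it is exact when a single variable is imprecise. For general networks with more imprecise variables, we know of no published guarantee on its accuracy and of no polynomial bound on its number of iterations.

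Results on related methods need extra structure or give something weaker than exactness. The analogous search for influence diagrams is exact on soluble graphs (Lauritzen and Nilsson, 2001). Bolt et al. (2016) identify parameters whose optimal value can be fixed in advance. Hutter (2009) approximates bounds over narrow credal sets to second order, assuming bounded curvature. Wijk et al. (2022) compute outer bounds by relaxation.

In this paper we analyze A-LP in the spirit of smoothed analysis (Spielman and Teng, 2004). An adversary chooses the graph, the precise tables, the local polytopes, the query and the evidence. Each imprecise set is then displaced by noise of size $\sigma$. Let $\varepsilon$ bound the imprecision of these sets, let $d$ be their total number of free parameters, and put $\tau:=\varepsilon/\sigma$. The product $d\tau$ governs the problem.

- A-LP has at most $(1+\tau)^d$ fixed points in expectation. Thus all its runs are exact except with probability at most $e^{d\tau}-1$ (Th. 1 and Cor. 1). No assumption is made on the graph, on the number of constraints, or on how unlikely the evidence is, provided it is possible.
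- For 2-monotone sets with boundedly many states, except with probability $O(d\tau\log(1/\tau))$, the error of A-LP is always at most three times the sum of the available improvements. With a random variable order, this gives the exact answer after polynomially many iterations in expectation (Th. 2).
- If $d\tau$ may grow faster than $\log d$, even approximate updating of smoothed polytrees is intractable, assuming randomized Gap-ETH (Th. 3).

The threshold is thus located within logarithmic factors. Below it, exact credal updating typically costs polynomially many Bayesian inferences, on every topology.

The noise is essential. Attach to each vertex of a graph a binary root with probability in $[\frac{1-\varepsilon}{2},\frac{1+\varepsilon}{2}]$, and ask whether the ends of a random edge disagree. The upper probability is $\frac12+\varepsilon^2(c-\frac12)$, where $c$ is the largest fraction of edges in a cut. So exact updating is NP-hard however small $\varepsilon$ is.

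Our count is a first-moment computation, related to those of Kac (1943) for random polynomials and of Goldberg et al. (1968) for random games. Unlike the isolation arguments for linear objectives (e.g., Beier and Vöcking, 2006), it controls all the local optima of a nonlinear objective. The convergence proof combines it with the Loomis–Whitney inequality.

Sects. 2 and 3 fix the notation and describe A-LP. Sect. 4 counts its fixed points. Sect. 5 treats the running time on both sides of the threshold, and Sect. 6 treats decisions. Sect. 7 concludes, and all proofs are in the appendix.

## 2. Credal networks

Let $X_1,\dots,X_n$ be categorical variables indexed by the nodes of an acyclic directed graph. A *row* $r$ consists of a variable and a configuration of its parents. Its parameter $\theta_r$ is a mass function over the $m_r$ states of that variable, that is, a point of a simplex $\Delta_r$.

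A credal network assigns to each row a nonempty polytope $K_r\subseteq\Delta_r$, given by linear constraints. Rows whose polytope is a single point are *precise* and are treated as constants. We write $R$ for the set of the other rows, and

$$K:=\prod_{r\in R}K_r,\qquad d:=\sum_{r\in R}(m_r-1),\qquad m:=\max_{r\in R}m_r .$$

*Updating.* Fix a queried state $x_Q$ and evidence $x_E$. Each $\theta\in\prod_r\Delta_r$ defines a Bayesian network. Put $N(\theta):=P_\theta(x_Q,x_E)$ and $D(\theta):=P_\theta(x_E)$. These polynomials satisfy $0\le N\le D$. They are affine in the whole table of any one variable when the other tables are fixed.

We assume throughout that the evidence is *possible*, meaning that $D$ is not identically zero. Then $D(\theta)>0$ whenever all entries of $\theta$ are positive. If $D>0$ on $K$, the lower posterior under strong independence is

$$\underline P:=\min_{\theta\in K}f(\theta),\qquad f:=N/D. \tag{1}$$

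Upper posteriors are obtained by replacing $N$ with $D-N$.

*Imprecision.* The imprecision of a local set is

$$\iota(K_r):=1-\sum_a\min_{\theta_r\in K_r}\theta_r(a).$$

For a binary variable this is the width of the interval, and for an $\varepsilon$-contamination it is $\varepsilon$. The set $K_r$ lies in a translate of $\iota(K_r)\Delta_r$, so its $\ell_1$-diameter is at most $2\iota(K_r)$.

A local set is *2-monotone* if it is the core of a 2-monotone lower probability. Probability intervals, contaminations, belief functions and possibility measures all give such sets. Every edge of a 2-monotone set is parallel to a difference $1_a-1_b$ of two unit vectors (Fujishige, 2005).

## 3. The A-LP algorithm

*Iterations.* A-LP starts at a vertex of $K$. An iteration *frees* a variable $X_j$ and replaces its table by a minimizer of $f$, the other tables being fixed. This is a linear-fractional program, which reduces to a linear one. We break ties by taking the lexicographically smallest minimizer. The resulting decrease of $f$ is the *gain* $g_j(\theta)\ge0$.

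*Fixed points.* A *fixed point* is a $\theta\in K$ that no iteration changes. This is the stopping condition of Antonucci et al. (2015), without their cap on non-improving iterations.

For a vector $c$, let $v_r(c)$ be the lexicographically smallest minimizer of $c\cdot\theta_r$ over $K_r$. Let $c_r(\theta)$ be the gradient of $N-\mu D$ with respect to $\theta_r$, with the constant $\mu$ set to $f(\theta)$. Where $D(\theta)=0$ we set $\mu:=2$, so that $c_r$ is defined everywhere.

**Proposition 1.** *Suppose $D>0$ on $K$. A point $\theta\in K$ is a fixed point if and only if*

$$\theta_r=v_r(c_r(\theta))\quad\text{for all } r\in R. \tag{2}$$

*Some fixed point attains $\underline P$. Every run that keeps freeing each variable reaches a fixed point.*

In particular, if the fixed point is unique, then A-LP is exact for every initialization and every such order of the variables.

## 4. Counting the fixed points

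### 4.1. Random constraints

Fix the graph, the precise rows, the query and the evidence. For $r\in R$, let

$$K_r=\{\theta_r\in\Delta_r: A_r\theta_r\le\beta_r\}.$$

The matrices $A_r$ are fixed. The right-hand sides $\beta_r$ are random, independent across rows, and such that $K_r\neq\emptyset$.

Each edge of $K_r$ is parallel to one of finitely many vectors determined by $A_r$. The *type* of $c$ is the list of signs of its inner products with these vectors. A vertex is optimal exactly when no incident edge improves it, so the random vertex $v_r(c)$ depends only on the type of $c$.

Let $\varphi_{r,c}$ be the density of $v_r(c)$ with respect to any measure dominating these finitely many laws. Define

$$\psi_r:=\max_c\varphi_{r,c},\qquad \chi_r:=\min_c\varphi_{r,c},\qquad Z:=\prod_r\int\psi_r,\qquad \omega:=\sum_r\int(\psi_r-\chi_r).$$

The integral of $\psi_r$ is the Shtarkov (1987) sum of the vertex laws. It is close to one when the position of a vertex says little about the objective that selected it. For a random interval, it equals one plus the total variation distance between the laws of the two endpoints. Both $Z$ and $\omega$ depend only on the laws of the local sets.

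**Theorem 1.** *Let $F$ be the number of fixed points if $D>0$ on $K$, and let $F:=0$ otherwise. Then*

$$\mathbb E F\le\min\{Z,\;e^{\omega}-\omega\}. \tag{3}$$

*The expected number of these fixed points in a Borel set $B$ is at most $\int_B\prod_r\psi_r$. If $D>0$ on $K$ almost surely, the fixed point is unique except with probability at most $\min\{Z-1,\;e^\omega-1-\omega\}$.*

The idea is to read Eq. (2) backwards. A point $\theta$ determines its gradient, and hence determines which vertex of $K$ it must be in order to be fixed. The exponentially many vertices therefore compete for disjoint regions of the parameter space. The second bound has no first-order term because A-LP is exact when only one row is imprecise.

### 4.2. Smoothed networks

Take any credal network, with local sets $K_r^0$, and let $0<\sigma<1$. Its *$\sigma$-smoothing* has the local sets

$$K_r:=(1-\sigma)K_r^0+\sigma P_r\qquad(r\in R),$$

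where the $P_r$ are independent and uniform on $\Delta_r$. Precise rows are not perturbed and may be deterministic. This is a special case of Sect. 4.1, and $D>0$ on $K$ almost surely.

From now on, $\varepsilon$ is an upper bound on $\iota(K_r)=(1-\sigma)\iota(K_r^0)$ for all $r$, and $\tau:=\varepsilon/\sigma$.

**Corollary 1.** *For the $\sigma$-smoothing of any credal network, and any query and evidence fixed in advance,*

$$\mathbb EF\le(1+\tau)^d .$$

*Except with probability at most $(1+\tau)^d-1$, every vertex of $K$ at which all gains vanish attains $\underline P$.*

So the tie-breaking rule does not matter for exactness in this model. Taking $K_r^0=\Delta_r$ and $\sigma=1-\varepsilon$ gives the $\varepsilon$-contamination of uniformly random tables, for which $\mathbb EF\le(1-\varepsilon)^{-d}$.

**Proposition 2.** *Take $d$ binary roots, each an $\varepsilon$-contamination of an independent uniformly random mass function, with $\varepsilon\le\frac12$ and $\tau=\varepsilon/(1-\varepsilon)$. Query whether their sum is even. Then*

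$$\mathbb EF=\tfrac12\left[(1+\tau)^d+(1-\tau)^d\right].$$

*A suboptimal fixed point exists with probability at least $\Pr[\mathrm{Bin}(d,\tau)\ge2]$.*

Thus the count in Cor. 1 is tight within a factor of two. Moreover, suboptimal fixed points can occur with probability tending to one as soon as $d\tau\to\infty$.

### 4.3. Learned networks

Sampling noise can play the role of the perturbation. Given counts $y_r$ from $n_r$ observations, the imprecise Dirichlet model of strength $s$ (Walley, 1996) yields the convex hull of the points $(y_r+s1_a)/(n_r+s)$.

**Corollary 2.** *Let $s$ be a positive integer. Suppose each row in $R$ is learned from an independent sample of fixed size $n_r$, drawn from a strictly positive mass function $p_r$. Put*

$$\bar\omega:=s\sum_{r\in R}\sum_a\big((n_r+1)p_r(a)\big)^{-1/2}.$$

*Except with probability at most $3\bar\omega^2$, we have $D>0$ on $K$ and the fixed point is unique.*

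No genericity is required of the true parameters.

## 5. Computational complexity

### 5.1. Below the threshold

A unique fixed point could still take exponentially many iterations to reach. We exclude this under a somewhat stronger condition.

Let $M_r:=\binom{m_r}{2}$ if $K_r^0$ is 2-monotone, and let $M_r$ be its number of edges otherwise. Put $M:=\sum_rM_r$. Let $V$ be the sum of the numbers of vertices of the $K_r$, and let $2\ell$ be the smallest $\ell_1$-length of their edges. None of these quantities is random.

**Theorem 2.** *Consider the $\sigma$-smoothing of any credal network, with the query and evidence fixed in advance and $\tau\le e^{-2}$. Except with probability at most*

$$330\,mM\tau\ln(1/\tau), \tag{4}$$

*both of the following hold.*

*(i) Every vertex $\theta$ of $K$ satisfies*

$$f(\theta)-3\sum_{j=1}^ng_j(\theta)\;\le\;\underline P\;\le\;f(\theta). \tag{5}$$

*(ii) Let A-LP start at any vertex and free a uniformly random variable at each iteration. Each iteration multiplies the expected error by at most $1-\frac1{3n}$. The exact value $\underline P$ is reached after at most $12\,nM\log_2(4V/\ell)$ iterations in expectation.*

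Eq. (5) is a discrete counterpart of the gradient inequality of Polyak (1963). On the event of the theorem, it turns the inner approximation of A-LP into an outer one.

For 2-monotone sets $M\le md/2$, even though $V$ may be exponential. The bound in Eq. (4) is then at most $165\,m^2d\tau\ln(1/\tau)$. For bounded $m$ it tends to zero when $d\tau=o(1/\log d)$. With rational constraints and rational $\sigma$, $\log(V/\ell)$ is polynomial in the input size. The work therefore amounts to polynomially many linear programs and Bayesian inferences, which we count as exact operations.

*Large networks.* Rows with little influence on the query need not be narrow, random, or counted in $M$.

**Corollary 3.** *In the setting of Th. 2, allow further imprecise rows that are arbitrary and unsmoothed. Assume that the evidence has positive lower probability. Assume also that varying these rows within their sets never changes $f$ by more than $\eta$. Let $n'$ be the number of variables having smoothed rows. Except with the probability in Eq. (4), computed from the smoothed rows alone, every fixed point has error at most $(6n'+2)\eta$.*

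### 5.2. Above the threshold

An algorithm has *accuracy $\eta$* on a class of instances if, for each instance, it returns the upper posterior of the smoothed network within $\eta$ with probability at least $3/4$. The probability is over the smoothing and the algorithm's coins. The algorithm reads the digits of the random numbers on demand.

We use the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that there are $c_0,\eta_0>0$ with the following property. No randomized $O(2^{c_0k})$-time algorithm distinguishes satisfiable 3-CNF formulas on $k$ variables from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.

**Theorem 3.** *Fix a rational $\sigma\in(0,\frac12]$. Consider credal polytrees with at most two parents per node, whose only imprecise variables are binary roots.*

*(i) For every $\gamma>0$, no polynomial-time algorithm has accuracy $1/20$ on the instances with $d\tau\le d^\gamma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

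*(ii) Under randomized Gap-ETH there is an $\eta>0$ such that, whenever $u(d)/\log d\to\infty$, no polynomial-time algorithm has accuracy $\eta$ on the instances with $d\tau\le u(d)$.*

The precise variables of these networks may have many states, but Bayesian inference on them takes polynomial time. Th. 2 applies to the same networks with $m=2$ and $M=d$. Within this one class, then, updating passes from exactly solvable by A-LP to inapproximable as $d\tau$ goes from $o(1/\log d)$ to more than any multiple of $\log d$.

## 6. Decision making with credal networks

A state of the queried variable is *maximal* if no other state has a larger posterior for every $\theta\in K$. Antonucci et al. (2015) reduce each pairwise comparison to one updating task, by adding a precise binary child to the queried variable. An inexact answer can wrongly discard a maximal state. The added child changes neither $d$ nor $\tau$, so our bounds apply to these tasks.

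**Corollary 4.** *Consider the $\sigma$-smoothing of any credal network, with the evidence and a queried variable with $q$ states fixed in advance. Except with probability at most $q(q+1)\big((1+\tau)^d-1\big)$, A-LP returns exactly the optimal states under maximality, interval dominance, $\Gamma$-maximin and $\Gamma$-maximax, from every initialization.*

## 7. Conclusions and outlooks

The expected number of fixed points of A-LP is bounded by a quantity that depends only on the laws of the local credal sets. When the total imprecision is small compared with the noise, the algorithm is exact with high probability on every graph. For 2-monotone sets with boundedly many states, it is also fast under a condition stronger by a logarithmic factor. Under randomized Gap-ETH, no efficient algorithm covers all networks much beyond this range.

These guarantees concern narrow credal sets, or networks in which the wide ones have little influence. They do not explain the accuracy of A-LP on benchmarks with wide sets. By Th. 3, such an explanation must use further properties of the networks. It would be interesting to remove the logarithm from Eq. (4), and to treat the random sample sizes $n_r$ that arise from a single data set. E-admissibility, whose linear programs have a different form, is also left open.

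## Appendix A. Proofs

**Proof of Prop. 1.** Let $\mu=f(\theta)$, and let $\theta'\in K$ differ from $\theta$ only in the table of $X_j$. Since $N-\mu D$ is affine in this table and vanishes at $\theta$,

$$D(\theta')\,(f(\theta')-\mu)=\sum_{r\text{ of }X_j}c_r(\theta)\cdot(\theta'_r-\theta_r).$$

So the current table is optimal if and only if each of its rows minimizes $c_r(\theta)$ over $K_r$. In that case the optimal tables form the product of the minimizing faces. The lexicographic minimum of this product has rows $v_r(c_r(\theta))$. This proves Eq. (2), and also shows that iterations return vertices.

An iteration that changes $\theta$ either lowers $f$, or keeps $f$ and lowers $\theta$ lexicographically. There are finitely many vertices, so runs terminate. For the same reason, the lexicographically smallest global minimizer is a fixed point. $\square$

**Proof of Th. 1.** Let $F'(B)$ be the number of solutions of Eq. (2) in $B$, whether or not $D>0$ on $K$. By Prop. 1 it suffices to bound $F'$.

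For a list of types $\nu=(\nu_r)_{r\in R}$, put $v(\nu):=(v_r(\nu_r))_r$. Let $\Theta_\nu$ be the set of $\theta\in\prod_r\Delta_r$ such that $c_r(\theta)$ has type $\nu_r$ for all $r$. These sets are not random, and they partition $\prod_r\Delta_r$. The solutions of Eq. (2) correspond bijectively to the lists $\nu$ with $v(\nu)\in\Theta_\nu$. By independence, $v(\nu)$ has density $\prod_r\varphi_{r,\nu_r}$. Therefore

$$\mathbb EF'(B)=\sum_\nu\int_{B\cap\Theta_\nu}\prod_r\varphi_{r,\nu_r}(\theta_r)\,d\theta=\int_B\prod_r\varphi_{r,c_r(\theta)}(\theta_r)\,d\theta. \tag{A.1}$$

This is at most $\int_B\prod_r\psi_r$, which also gives $\mathbb EF\le Z$.

For the second bound, fix a row $r$ and arbitrary values of the other rows. We claim that at most one $\theta_r\in K_r$ satisfies $\theta_r=v_r(c_r(\theta))$. For any solution, with its constant $\mu$, the function $N-\mu D$ is nonnegative on $K_r$. There are two cases.

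- If $D$ vanishes identically on $K_r$, all solutions have $\mu=2$.
- Otherwise $\mu=2$ is impossible, since $N\le D$. Every solution then has $\mu$ equal to the minimum of $f$ on $K_r\cap\{D>0\}$.

Since $c_r(\theta)$ depends on $\theta_r$ only through $\mu$, the claim follows. Applying Eq. (A.1) to this single row gives

$$\int\varphi_{r,c_r(\theta)}(\theta_r)\,d\theta_r\le1. \tag{A.2}$$

Now write $\varphi_{r,c_r(\theta)}(\theta_r)=\chi_r(\theta_r)+\zeta_r(\theta)$, where $0\le\zeta_r\le\psi_r-\chi_r$. Put $z_r:=\int\chi_r\le1$ and $\omega_r:=\int(\psi_r-\chi_r)$. Expand the product in Eq. (A.1) according to the set $T$ of rows that contribute $\zeta_r$.

The term $T=\emptyset$ equals $\prod_rz_r$. By Eq. (A.2), the term $T=\{r\}$ is at most $(1-z_r)\prod_{r'\ne r}z_{r'}$. Together these terms are at most $\prod_r(z_r+(1-z_r))=1$. The remaining terms sum to at most

$$\sum_{|T|\ge2}\prod_{r\in T}\omega_r\le e^\omega-1-\omega .$$

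This proves Eq. (3). Finally, $\mathbb EF\ge\Pr[F=1]+2\Pr[F\ge2]$, and $F\ge1$ exactly when $D>0$ on $K$. Hence

$$\Pr[F=1]\ge2\Pr[D>0\text{ on }K]-\mathbb EF, \tag{A.3}$$

which gives the last statement. $\square$

**Proof of Cor. 1.** Define

$$S_r:=\Big\{\theta_r\in\Delta_r:\ \theta_r(a)\ge(1-\sigma)\min_{\theta'\in K_r^0}\theta'(a)\ \text{ for all }a\Big\},\qquad S:=\prod_rS_r .$$

The set $S_r$ contains $K_r$. It is a translate of $\sigma_r\Delta_r$, where $\sigma_r:=\sigma+\iota(K_r)\le\min\{1,\sigma+\varepsilon\}$. Each $v_r(c)$ is uniform on a translate of $\sigma\Delta_r$ inside $S_r$. So $\psi_r$ is at most $(1+\tau)^{m_r-1}$ times the uniform density on $S_r$. By Th. 1,

$$\mathbb E\,\#\{\text{fixed points in }B\}\le(1+\tau)^d\,\mathrm{Unif}_S(B). \tag{A.4}$$

Taking $B=S$ bounds $\mathbb EF$, and Eq. (A.3) bounds the probability that $F\ne1$.

It remains to show that, almost surely, every vertex $\theta$ with zero gains has the same value as some fixed point. Each vertex of $K$ has a density. So, almost surely, the derivative of the rational function $f$ along an edge direction is either identically zero or nonzero at all vertices.

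Put $\theta'_r:=v_r(c_r(\theta))$. The points $\theta_r$ and $\theta'_r$ lie on the same minimizing face. Hence $\theta'-\theta$ is a combination of edge directions along which the derivative of $f$ vanishes at $\theta$, and so vanishes identically. Thus $f$ and its directional derivatives agree at $\theta$ and $\theta'$. The types agree as well, so $\theta'$ is a fixed point. $\square$

**Proof of Prop. 2.** Identify $\theta_r$ with the probability of the value one. Then $f=\frac12\big(1+\prod_r(1-2\theta_r)\big)$. The two endpoints of $K_r$ are uniform on $[0,1-\varepsilon]$ and on $[\varepsilon,1]$. So $\psi_r$ and $\chi_r$ are symmetric about $\frac12$, with integrals $1+\tau$ and $1-\tau$.

Where the product is negative, the gradient asks each row to move away from $\frac12$. The integrand of Eq. (A.1) is then $\prod_r\psi_r$. Where the product is positive, the integrand is $\prod_r\chi_r$. By symmetry each region carries half of the corresponding integral, which gives the formula.

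Each interval contains $\frac12$ in its interior with probability $\tau$. Suppose at least two do. Put every other row at its endpoint farther from $\frac12$. At least two choices of the remaining endpoints make the product negative. All such choices are fixed points, and their values are almost surely distinct. $\square$

**Proof of Cor. 2.** Fix a row. Let $Q_j$ be the law of the counts in a sample of size $j$, and let $Q^a$ be the law of $y_r+s1_a$.

The law $Q_{j-1}$ shifted by $1_a$ has likelihood ratio $y(a)/(jp_r(a))$ with respect to $Q_j$. By the Cauchy–Schwarz inequality, the $\ell_1$-distance between these two laws is at most $(jp_r(a))^{-1/2}$. Applying this $s$ times gives

$$\|Q^a-Q_{n_r+s}\|_1\le s\big((n_r+1)p_r(a)\big)^{-1/2}.$$

Pointwise, $\max_aQ^a-\min_aQ^a\le\sum_a|Q^a-Q_{n_r+s}|$. Hence $\omega\le\bar\omega$.

If no count is zero, then $D>0$ on $K$. Since $(1-p)^j\le1/((j+1)p)$, some count is zero with probability at most $\bar\omega^2$. We may assume $\bar\omega\le1$, and then Eq. (3) gives $\mathbb EF\le1+\bar\omega^2$. Eq. (A.3) completes the proof. $\square$

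**Proof of Th. 2.** We show that, around most points of $S$, the linear terms of the Taylor expansion dominate the others. By Eq. (A.4), the global minimizer is likely to be such a point.

*Step 1: directions.* For each row, take a list $H_r$ of $M_r$ vectors with zero sum and $\ell_1$-norm $2\sigma_r$. In the 2-monotone case these are the vectors $\sigma_r(1_a-1_b)$ with $a<b$. Otherwise there is one vector parallel to each edge. Let $H$ be the disjoint union of these lists. It is not random, and $|H|=M$.

Let $x$ and $y$ be vertices of $K_r$, and suppose that $x$ minimizes $c$. We claim that

$$y-x=\sum_{h\in H_r}t_hh\qquad\text{with }|t_h|\le\tau\text{ and }t_h\,(c\cdot h)\ge0. \tag{A.5}$$

There is a simple edge path from $x$ to $y$ along which $c$ does not decrease. Each edge has $\ell_1$-length at most $2\varepsilon$. This proves the claim when $H_r$ lists all the edges.

In the 2-monotone case, $y-x$ is a nonnegative combination of the edges leaving $x$. Each of them is a positive multiple of some $1_a-1_b$ with $c\cdot(1_a-1_b)\ge0$. View the combination as a flow on the states and cancel its cycles. Each arc then carries at most $\|y-x\|_1/2\le\varepsilon$, which proves the claim.

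*Step 2: notation.* Call $U\subseteq H$ *transversal* if its elements belong to distinct rows. All sets $U$ below are transversal. A subscript $U$ denotes the mixed derivative along the elements of $U$.

Let $\theta$ be an interior point of $S$. Put $\mu:=f(\theta)$ and $G:=N-\mu D$. Derivatives of $G$ are taken with $\mu$ held constant and are evaluated at $\theta$.

For $h\in H$, the chord $\{t:\theta+th\in S\}$ is an interval of length $\lambda_h\le1$. Let $\rho_h\le\frac12$ be the distance from $0$ to its nearer end. Then

$$|D_U|\le D\prod_{h\in U}\rho_h^{-1}. \tag{A.6}$$

Indeed, $D(\theta)$ is the average of the nonnegative numbers $D(\theta+\sum_{h\in U}\pm\rho_hh)$, and $D_U\prod_h\rho_h$ is a signed average of the same numbers.

A set $U$ with $|U|\ge2$ is *active* at $\theta$ if

$$|G_U|>4\sum_{h\in U}|G_h|\prod_{h'\in U\setminus h}\rho_{h'}^{-1}. \tag{A.7}$$

For active $U$, put

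$$\xi_h:=\frac{G_{U\setminus h}}{G_U},\qquad\kappa_U:=\prod_{h\in U}\frac{\tau}{|\xi_h|}\in(0,\infty].$$

For inactive $U$, put $\kappa_U:=0$. We call $\theta$ *good* if

$$A:=\sum_{h\in H}\frac{\tau}{\rho_h}\le\frac1{50}\qquad\text{and}\qquad k!\sum_{|U|=k}\kappa_U\le4^{-k}\ \text{ for all }k\ge2. \tag{A.8}$$

*Step 3: moments.* In this step $\theta$ is uniform on $S$. Put $L:=\ln(1/\tau)\ge2$, $\alpha:=1-1/L$, and

$$I:=\tau^\alpha\int_{-1/2}^{1/2}|t|^{-\alpha}dt=2^\alpha e\,\tau L\le2e\,\tau L .$$

We prove that, for $|U|=k\ge2$,

$$\mathbb E(\tau/\rho_h)^\alpha\le mI,\qquad\mathbb E\kappa_U^\alpha\le2(k+1)(2mI)^k. \tag{A.9}$$

For $h\in H_r$ and $0\le t\le1$, we have $\Pr[\theta+th\in S]=(1-t)^{m_r-1}$. Given the chord, $\theta_r$ is uniform on it, so the complementary probability equals $\mathbb E\min\{1,t/\lambda_h\}$. Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb E\lambda_h^{-1}=m_r-1$. The integral of $(\tau/\rho_h)^\alpha$ along any chord is at most $I$. This proves the first bound.

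For the second bound, condition on the rows not met by $U$ and on the chords of the elements of $U$. The point is then described by independent uniform coordinates $t=(t_h)_{h\in U}$ along these chords. The lengths $\lambda_h$ are independent, each with $\mathbb E\lambda_h^{-1}\le m$. It therefore suffices to prove

$$\int\kappa_U^\alpha\,dt\le2(k+1)(2I)^k. \tag{A.10}$$

For $T\subseteq U$, let $\Omega_T$ be the region where $U$ is active and $T=\{h:|\xi_h|\le\rho_h\}$. On this region, bound $\tau/|\xi_h|$ by $\tau/\rho_h$ for each $h\notin T$. Fix the coordinates outside $T$, and consider the map

$$\Phi:(t_h)_{h\in T}\mapsto(\xi_h)_{h\in T}.$$

The functions $N$ and $D$ are affine in each $t_h$. So $N_U$ and $D_U$ are constants, while $N_{U\setminus h}$ and $D_{U\setminus h}$ depend only on $t_h$. Consequently

$$\xi_h=t_h-a_h(\mu),$$

where $a_h(\mu)$ is an affine function of $\mu$ divided by $N_U-\mu D_U$. We also have

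$$\frac{\partial\mu}{\partial t_h}=\frac{G_h}{D},\qquad\frac{\partial\xi_h}{\partial\mu}=\frac{\xi_hD_U-D_{U\setminus h}}{G_U}.$$

The Jacobian matrix of $\Phi$ is thus the identity plus a matrix of rank at most one, and

$$\det\Phi'=1+\sum_{h\in T}\frac{(\xi_hD_U-D_{U\setminus h})\,G_h}{D\,G_U}.$$

For $h\in T$, Eq. (A.6) gives $|\xi_hD_U-D_{U\setminus h}|\le2D\prod_{h'\in U\setminus h}\rho_{h'}^{-1}$ on $\Omega_T$. By Eq. (A.7), $\det\Phi'>\frac12$ there.

Next, each value $\xi$ has at most $k+1$ preimages in $\Omega_T$. A preimage is determined by its value of $\mu$, through $t_h=\xi_h+a_h(\mu)$. Substitute this into $N-\mu D=0$ and multiply by $(N_U-\mu D_U)^{|T|}$. The result is a polynomial equation in $\mu$ of degree at most $k+1$. Suppose this polynomial were identically zero. Then $f$ would equal $\mu$ along the curve $\mu\mapsto\xi+a(\mu)$ near the preimage. So $\Phi$ would be constant on a nonconstant curve through the preimage, contradicting the inverse function theorem.

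The area formula now gives

$$\int\mathbf 1_{\Omega_T}\prod_{h\in T}(\tau/|\xi_h|)^\alpha\,dt_T\le2(k+1)\,I^{|T|}.$$

This also holds trivially for $T=\emptyset$. Each coordinate outside $T$ contributes a further factor of at most $I$. Summing over the $2^k$ sets $T$ proves Eq. (A.10).

*Step 4: the minimizer is good.* We may assume that the bound in Eq. (4) is below one. Put $b:=2mMI\le4e\,mM\tau L$, so that $b<1/30$. Since $d\le mM$ and $L\ge2$, we also have $(1+\tau)^d\le e^{1/660}$.

As $x\le x^\alpha$ on $[0,1]$, Eq. (A.8) holds whenever it holds with every summand raised to the power $\alpha$. There are at most $M^k/k!$ sets of size $k$. By Eq. (A.9) and Markov's inequality,

$$\mathrm{Unif}_S(\text{not good})\le25b+\sum_{k\ge2}2(k+1)(4b)^k\le30b .$$

Let $\theta^*$ be a fixed point attaining $\underline P$. By Eq. (A.4), it fails to be good with probability at most $30b\,e^{1/660}\le330\,mM\tau L$. From now on we assume that $\theta^*$ is good, and we use the notation of Step 2 at $\theta^*$.

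*Step 5: the linear terms dominate.* Let $y$ be any vertex of $K$. By Eqs. (2) and (A.5), we can write $y-\theta^*=\sum_ht_hh$ with $|t_h|\le\tau$ and $t_hG_h\ge0$. With $t^U:=\prod_{h\in U}t_h$, we have

$$G(y)=\sum_{U\ne\emptyset}G_Ut^U .$$

Put $w_U:=|G_Ut^U|$ and $W_k:=\sum_{|U|=k}w_U$. The linear terms are nonnegative, so their sum is $W_1$.

By Eq. (A.7), the inactive sets of size $k\ge2$ contribute at most $4W_1A^{k-1}/(k-1)!$ to $W_k$.

For an active set, $w_U\le(\tau/|\xi_h|)\,w_{U\setminus h}$ for each $h\in U$. Hence $w_U^k\le\kappa_U\prod_{h\in U}w_{U\setminus h}$, and Hölder's inequality gives

$$\sum_{\substack{|U|=k\\ \text{active}}}w_U\le\Big(\sum_{|U|=k}\kappa_U\Big)^{1/k}\Big(\sum_{|U|=k}\prod_{h\in U}w_{U\setminus h}^{1/(k-1)}\Big)^{(k-1)/k}. \tag{A.11}$$

We use the Loomis–Whitney inequality in its functional form (Loomis and Whitney, 1949; Finner, 1992). It states that, for every $\Psi:H^{k-1}\to[0,\infty)$,

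$$\sum_{x\in H^k}\prod_{i=1}^k\Psi(x_{-i})^{1/(k-1)}\le\Big(\sum_{x'\in H^{k-1}}\Psi(x')\Big)^{k/(k-1)},$$

where $x_{-i}$ omits the $i$-th entry of $x$. Let $\Psi$ equal $w_{U'}$ on tuples that enumerate a transversal set $U'$ of size $k-1$, and zero elsewhere. Then

$$k!\sum_{|U|=k}\prod_{h\in U}w_{U\setminus h}^{1/(k-1)}\le\big((k-1)!\,W_{k-1}\big)^{k/(k-1)} .$$

Together with Eq. (A.8), this bounds Eq. (A.11) by $W_{k-1}/(4k)$. Therefore

$$kW_k\le\tfrac14W_{k-1}+4W_1\frac{kA^{k-1}}{(k-1)!}.$$

Put $\Sigma:=\sum_{k\ge2}kW_k$. Summing over $k\ge2$ yields

$$\Sigma\le\tfrac14\big(W_1+\tfrac12\Sigma\big)+4W_1\big((1+A)e^A-1\big).$$

Since $A\le1/50$, the last term is at most $0.163\,W_1$. So $\Sigma\le W_1/2$, and hence

$$\tfrac34W_1\le G(y)\le\tfrac54W_1,\qquad\sum_U|U|\,G_Ut^U\ge\tfrac12W_1\ge\tfrac25G(y). \tag{A.12}$$

*Step 6: proof of (i).* Let $y^j$ be $y$ with the table of $X_j$ reset to that of $\theta^*$. Both $G$ and $D$ are affine in each table, so their nonzero Taylor terms involve distinct variables. Thus

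$$\sum_j\big(G(y)-G(y^j)\big)=\sum_U|U|\,G_Ut^U,$$

and the same identity holds for $D$.

Put $D^*:=D(\theta^*)$. By Eq. (A.6), $D$ differs from $D^*$ by at most $(e^A-1)D^*\le0.021D^*$ at every vertex of $K$. For the same reason,

$$\sum_j\big(D(y)-D(y^j)\big)\le Ae^AD^*\le0.021D^* .$$

Let $\mathrm{err}(y):=f(y)-\underline P=G(y)/D(y)$. We have the identity

$$D(y^j)\big(f(y)-f(y^j)\big)=\big(G(y)-G(y^j)\big)-\mathrm{err}(y)\big(D(y)-D(y^j)\big).$$

Sum it over $j$, and use Eq. (A.12) together with $g_j(y)\ge\max\{0,f(y)-f(y^j)\}$. This gives

$$1.021\,D^*\sum_jg_j(y)\ge(0.4\cdot0.979-0.021)\,D^*\,\mathrm{err}(y).$$

Hence $\sum_jg_j(y)\ge\mathrm{err}(y)/3$, which is Eq. (5).

*Step 7: proof of (ii).* By (i), the expected gain of a random iteration is at least $\mathrm{err}(y)/(3n)$. This proves the contraction. By Markov's inequality, $6n$ iterations halve the error with probability at least $1-2e^{-2}>\frac12$. The error never increases, so one halving takes at most $12n$ iterations in expectation.

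It remains to bound the number of halvings. Let $y$ be a vertex with positive error. In each row, join $\theta_r^*$ to $y_r$ by a simple edge path along which $c_r(\theta^*)$ does not decrease. This writes $W_1$ as a sum of at most $V$ terms $t|G_h|$ with $\ell\le t\le1$. Taking the largest $|G_h|$ that occurs, we get

$$\ell\,|G_h|\le W_1\le V|G_h| .$$

By Eq. (A.12), $\mathrm{err}(y)$ lies between $0.73\,W_1/D^*$ and $1.28\,W_1/D^*$. So all positive errors lie in a union of at most $M$ intervals, each with a ratio of endpoints at most $2V/\ell$. At most $M\log_2(4V/\ell)$ halvings can therefore occur before the error is zero. $\square$

**Proof of Cor. 3.** Fix the unsmoothed rows at arbitrary feasible values, chosen before the smoothing. Let $f^0$ be the resulting objective, so that $|f-f^0|\le\eta$. At a fixed point of $f$, each of the $n'$ relevant gains for $f^0$ is at most $2\eta$. By Th. 2(i) applied to $f^0$, the value of $f^0$ there is within $6n'\eta$ of its minimum. Returning to $f$ costs a further $2\eta$. $\square$

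**Proof of Th. 3.** Take a 3-CNF formula on $k$ variables. Let $\mathrm{val}$ be the largest fraction of its clauses that can be satisfied at once. Fix $\eta\in(0,1)$ and a rational $\tau\le\frac12$. Put $\varepsilon:=\sigma\tau$, $C:=\lceil1200/\eta^2\rceil$ and $p:=\lceil C/\tau\rceil$.

*The network.* For each $j\le k$, create a precise binary root $Y_j$. For each $l\le p$, create a binary root $T_{jl}$ with $P(T_{jl}=1)\in[0,\varepsilon/(1-\sigma)]$. Give $Y_j$ and $T_{jl}$ a common binary child $O_{jl}$, observed in state one, with

$$P(O_{jl}=1\mid T_{jl}=t,\,Y_j=y)=(t+\varepsilon y)/2 .$$

Add the clause-checking chain of Park and Darwiche (2004). Its root $J_0$ is a uniformly random clause. The node $J_j$ has parents $J_{j-1}$ and $Y_j$. It equals $0$ if $J_{j-1}=0$ or if $Y_j$ satisfies the clause $J_{j-1}$, and otherwise it equals $J_{j-1}$. The query is $J_k=0$.

This is a polytree of the required form, with $d=kp$ and $d\tau\le(C+1)k$. Given the evidence, the probability of the query is the expected fraction of clauses satisfied by $(Y_1,\dots,Y_k)$. So the upper posterior satisfies $\overline P\le\mathrm{val}$.

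*Controlling $Y_j$.* Put $\Lambda(t):=\ln(1+1/t)$. If $P(T_{jl}=1)=\varepsilon t$, the observation $O_{jl}$ adds $\Lambda(t)$ to the log-odds of $Y_j$. After smoothing, the lower endpoint has $t$ uniform on $[0,1/\tau]$, and the upper endpoint has $t+1$ in its place. The two corresponding means of $\Lambda$ differ by

$$\tau\Big(\int_0^1\Lambda-\int_{1/\tau}^{1/\tau+1}\Lambda\Big)\ge\tau\big(2\ln2-\ln\tfrac32\big)>0.9\,\tau .$$

Both second moments are at most $\tau\int_0^\infty\Lambda^2=\tau\pi^2/3<4\tau$.

Choose a rational prior for $Y_j$ whose log-odds are within one of $-p$ times the average of the two means. This can be done in polynomial time and does not depend on the smoothing.

Consider the sum of the $p$ contributions at the lower endpoints, and the corresponding sum at the upper endpoints. Call $j$ *regular* if both sums are within $0.2\,p\tau$ of their means. By Chebyshev's inequality, $j$ is irregular with probability at most $200/C$. For a regular $j$, the lower endpoints give posterior log-odds at least $C/4-1$, and the upper endpoints give at most $1-C/4$. Either value of $Y_j$ can therefore be given posterior probability at least $1-e^{1-C/4}\ge1-\eta/2$.

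The expected fraction of clauses containing an irregular variable is at most $600/C$. With probability at least $1-\eta$, this fraction is at most $\eta/2$. Steering the regular variables toward an optimal assignment then gives

$$\mathrm{val}-\eta\le\overline P\le\mathrm{val}. \tag{A.13}$$

A randomized reduction can generate the digits of the smoothing on demand.

*Part (i).* It is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le0.88$ (Håstad, 2001). Take $\eta=1/100$, and take an inverse-polynomial $\tau$ with $\tau^{-\gamma}\ge(C+1)k$. Since $d\ge1/\tau$, we get $d\tau\le d^\gamma$. By Eq. (A.13), accuracy $1/20$ distinguishes the two cases with probability at least $0.74$.

*Part (ii).* Take $\eta:=\min\{\eta_0/4,\,1/100\}$, and suppose that a polynomial-time algorithm has accuracy $\eta$. Take $\tau=2^{-\lceil ck\rceil}$. Choose the constant $c>0$ so small that building the network and running the algorithm take time $O(2^{c_0k})$. For large $k$,

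$$d\tau\le(C+1)k\le\frac{C+1}{c}\log_2d\le u(d).$$

By Eq. (A.13), the algorithm then distinguishes $\mathrm{val}=1$ from $\mathrm{val}\le1-\eta_0$ with probability at least $0.74$. This contradicts randomized Gap-ETH. $\square$

**Proof of Cor. 4.** Maximality needs $q(q-1)$ updating tasks. The other three criteria need the $2q$ lower and upper posteriors. All these tasks are fixed before the smoothing. Apply Cor. 1 to each of them and take a union bound. $\square$
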